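\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\E}{{\bf E}}
\newcommand{\prob}{{\bf P}}
\newcommand{\dR}{{\mathbb R}}
\newcommand{\calF}{{\cal F}}
\newcommand{\calU}{{\cal U}}
\newcommand{\ep}{\varepsilon}

\title{Hiding a Random Function\\ and the Minmax Theorem in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider continuous-time repeated games, with compact action sets and continuous payoffs, in which each player decides during the play when to look at the past. The number of looks is bounded by a countable ordinal. We compute the maxmin and minmax values of the two-player zero-sum game for every pair of bounds. Under a common bound, a game with no pure saddle point has a value if and only if the bound is a successor ordinal, and the value is then the mixed value of the one-shot game. In particular, the minmax theorem, which fails for strategies with delay, holds when the looks may accumulate once. We apply the construction to equilibria of multiplayer games and to differential games without Isaacs' condition.
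\end{abstract}

\section{Introduction}

Strategies in continuous time have to be restricted if they are to induce a play. Restrictions were proposed by Simon and Stinchcombe (1989), Stinchcombe (1992), Bergin and MacLeod (1993), and Al\'os-Ferrer and Kern (2015), among others. Some of them, notably Stinchcombe's, allow a transfinite well-ordered set of decision times; see Rapsch (2025) for a recent treatment.

In differential games the usual restriction is a delay. When Isaacs' condition fails, a value in mixed strategies has been obtained as a limit along time grids that are common to both players (Buckdahn, Li, and Quincampoix, 2013; see also Krasovskii and Subbotin, 1988, and Sorin, 2018), or by letting mixed actions enter the dynamics through their averages (S\^{\i}rbu, 2014). These models do not let a player react to the opponent's draw while it is being played. Rainer and Solan (2023) found that when each player picks her own time grid, randomization loses its power. A sufficiently fast opponent guesses a random control nearly all the time, so Matching Pennies has maxmin value 0 and minmax value 1.

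The grid $0=t_0<t_1<\cdots$ of Rainer and Solan is drawn before the play, and it has no accumulation point before the horizon. In this paper we ask whether a player who notices that she is being guessed can escape. We let her choose each wake-up time at the previous one, and we give her $\alpha$ rounds, where $\alpha$ is a countable ordinal. The budget $\alpha=\omega$ already contains all strategies with delay. The budget $\alpha=\omega+1$ only drops the requirement that $t_k$ tend to the horizon: if the wake-up times accumulate earlier, the player looks at the past one last time and commits for the rest of the game. Under any budgets, every strategy profile induces a unique play in ordinary controls.

Consider a zero-sum game with compact metric action sets and a continuous payoff. Let $v^-\le v^0\le v^+$ be the pure maxmin, the mixed value, and the pure minmax of the one-shot game. Our main result, Theorem~\ref{th:main}, is that if the maximizer has $\alpha$ rounds and the minimizer has $\beta$ rounds, then the maxmin value of the continuous-time game is
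\[
\begin{cases}
v^- & \text{if } \alpha\le\lambda\le\beta \text{ for some limit ordinal } \lambda,\\
v^0 & \text{otherwise.}
\end{cases}
\]
The minmax value is given by the symmetric formula. Thus Matching Pennies has no value when both players have $\omega$ rounds, has the value $\frac12$ when both have $\omega+1$ rounds, loses it again at $\omega+\omega$, and so on. For finite budgets the existence of the value is elementary, but such budgets exclude most strategies with delay. To our knowledge, the minmax theorem has not appeared in the literature for a class of Borel strategies, in ordinary controls, that contains all of them.

The idea is seen in a variant of the game of Rainer and Solan, which we call ``hiding a random function''. We keep their names for the players. Aqua produces a function from $[0,1]$ to a two-point set and Bard tries to match it, but now Aqua can check how well Bard has been doing. She tosses coins at a high rate. Whenever he does too well between two checks, she moves to a new phase, in which she checks more often and tosses much faster. The losses that trigger these moves have a small sum. To cause such a loss, Bard must wake up or be very lucky. Hence, if he drives her through infinitely many phases, then almost surely he has spent infinitely many rounds himself. At that point he is as blind as she is, and tossing coins is safe. If Bard uses a strategy with delay, Aqua's extra round is almost surely never played. Yet without it she can guarantee nothing.

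Section~\ref{sec:hiding} defines the strategies and carries out this construction. Section~\ref{sec:repeated} proves the formula above. It also shows that under a common infinite successor budget, and with any finite number of players, $\ep$-equilibria exist and yield every payoff that is feasible and individually rational with respect to the mixed minmax values. Section~\ref{sec:diff} treats differential games with bounded Lipschitz data. There, one strategy with $\omega+1$ rounds guarantees the mixed value, up to $\ep$ and almost surely, against all strategies with delay. No common grid is needed.

\section{The Hiding a Random Function Game}
\label{sec:hiding}

There is a finite set $I$ of at least two players, and each player $i$ has a nonempty compact metric action set $A^i$. Put $A=\prod_i A^i$. Time runs in $[0,1]$; discounted games on $\dR_+$ reduce to this case by the time change $t\mapsto 1-e^{-rt}$. The game proceeds as follows.
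\begin{enumerate}
\item Each player privately draws a random seed, and wakes up at time 0.
\item A player who wakes up sees the past actions of all players. She chooses her next wake-up time and her actions until then. Wake-up times are not observed by the others.
\item If the wake-up times of a player accumulate, she wakes up at their limit. She must reach time 1 within her budget of rounds.
\end{enumerate}
One player, Bard, receives $\int_0^1 h(u(t))\,dt$, where $u$ is the play and $h:A\to[0,1]$ is continuous. The others, the \emph{hiders}, want this amount to be small. In the basic example, Matching Pennies, Aqua is the only hider, both players have the same two actions, and $h$ is the indicator of a match.

\begin{definition}[controls]
A \emph{control} of player $i$ is a measurable map $u^i:[0,1]\to A^i$, up to equality almost everywhere. Under convergence in measure, the controls form a Polish space $\calU^i$. A \emph{play} is an element of $\calU=\prod_i\calU^i$. We write $u=_t w$ if $u=w$ a.e.\ on $[0,t]$.
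\end{definition}

\begin{definition}[strategies]
Let $\alpha\ge1$ be a countable ordinal. A \emph{pure $\alpha$-strategy} of player $i$ consists of Borel maps $\sigma^i:\calU\to\calU^i$ and $t^i_\xi:\calU\to[0,1]$, $\xi\le\alpha$, such that for all $u,w\in\calU$:
\begin{itemize}
\item[(S1)] $t^i_\xi(u)$ is nondecreasing in $\xi$, $t^i_0(u)=0$, $t^i_\alpha(u)=1$, and $t^i_\xi(u)=\sup_{\eta<\xi}t^i_\eta(u)$ for every limit ordinal $\xi\le\alpha$.
\item[(S2)] If $\xi<\alpha$ and $u=_{t^i_\xi(u)}w$, then $t^i_{\xi+1}(w)=t^i_{\xi+1}(u)$ and $\sigma^i(w)=_{t^i_{\xi+1}(u)}\sigma^i(u)$.
\end{itemize}
The $t^i_\xi(u)$ are the \emph{wake-up times}, and $[t^i_\xi(u),t^i_{\xi+1}(u))$ is \emph{round} $\xi$.
\end{definition}

\begin{definition}[mixed strategies]
A \emph{mixed $\alpha$-strategy} is a family of pure $\alpha$-strategies, indexed by a seed $z$ in a standard Borel probability space, whose defining maps are jointly Borel in $(z,u)$. The seeds of different players are independent.
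\end{definition}

We do not count 0 as a limit ordinal. Rounds may be empty, so an $\alpha$-strategy is also an $\alpha'$-strategy for every $\alpha'>\alpha$. The strategies with delay of Rainer and Solan (2023) are $\omega$-strategies whose wake-up times do not depend on the play.

By (S1) and (S2), if $u=_{t^i_\xi(u)}w$, then $t^i_\eta(u)=t^i_\eta(w)$ for all $\eta\le\xi+1$. For $t<1$, let $\theta^i(t,u)$ be the first wake-up time of player $i$ strictly after $t$, and put $\theta^i(1,u)=1$. The least index whose wake-up time exceeds $t$ is a successor, and therefore
\begin{equation}
\label{eq:delay}
u=_t w\quad\Longrightarrow\quad \theta^i(t,w)=\theta^i(t,u)\ \text{ and }\ \sigma^i(w)=_{\theta^i(t,u)}\sigma^i(u).
\end{equation}
This is an inertia property in the spirit of Bergin and MacLeod (1993), and it yields a play by the usual argument.

\begin{proposition}
\label{pr:play}
Let $\sigma=(\sigma^i)_{i\in I}$ be a profile of pure strategies, with any budgets.
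\begin{itemize}
\item[(a)] If $\sigma(u)=_t u$ and $\sigma(w)=_t w$, then $u=_t w$.
\item[(b)] There is exactly one play $u$ with $\sigma(u)=u$. For a profile of mixed strategies, this play is a Borel function of the seeds.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $s$ be the largest number with $u=_s w$. If $s<t$, then by \eqref{eq:delay} there is $s'\in(s,t]$ with $\sigma(u)=_{s'}\sigma(w)$. Hence $u=_{s'}w$, a contradiction.

(b) Let $s$ be the supremum of the $t$ for which $\sigma(u)=_t u$ has a solution. By (a) these partial solutions can be pasted into one play $u$, and $\sigma(u)=_s u$ by \eqref{eq:delay}. Suppose $s<1$, and put $w=\sigma(u)$. Then $w=_s u$, so $\sigma(w)=_{s'}\sigma(u)=w$ for some $s'>s$, a contradiction. Uniqueness follows from (a). The map from seeds to plays has a Borel graph, and so it is Borel (Kechris, 1995, Theorem 14.12).
\end{proof}

\begin{remark}
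\label{re:cont}
Fix a pure $\alpha$-strategy, an interval $[r,r']$, and the play on $[0,r]$. Restrict the control to $[r,r']$ and replace each wake-up time by the nearest point of $[r,r']$. By (S1) and (S2), the result does not depend on the play after $r'$, and it is an $\alpha$-strategy on $[r,r']$. We call it the \emph{continuation}. After an affine time change, our results apply to continuations, with integrals replaced by averages.
\end{remark}

The next observation lets us count an opponent's rounds.

\begin{lemma}
\label{le:count}
Let $(t_\eta)_{\eta\le\beta}$ satisfy (S1), let $\lambda\le\beta$ be a limit ordinal, and let $(s_\xi)_{\xi\le\lambda}$ be nondecreasing. If all but finitely many of the open intervals $(s_\xi,s_{\xi+1})$, $\xi<\lambda$, contain some $t_\eta$, then $t_\lambda\le s_\lambda$.
\end{lemma}

\begin{proof}
A cofinite subset of $\lambda$ has order type $\lambda$. Hence the initial segment $\{\eta: t_\eta<s_\lambda\}$ has a subset of order type $\lambda$, and so it contains every $\eta<\lambda$. Now use (S1).
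\end{proof}

We turn to the hiders' strategies. Let Bard be player $i$, and write his budget as $\beta=\lambda+n$, where $\lambda$ is 0 or a limit ordinal and $n$ is finite. Fix a mixed action $x^j\in\Delta(A^j)$ for each hider $j$, and set
\[
x=\bigotimes_{j\ne i}x^j,\qquad c=\max_{a^i\in A^i}h(a^i,x),
\]
where $h(a^i,x)$ denotes the expectation under $x$. Fix $\ep>0$, and choose positive numbers $(\ell_\xi)_{\xi<\lambda}$ whose sum is at most $\ep$. This is possible because $\lambda$ is countable. Choose integers
\[
K_\xi=\lceil 1/\ell_\xi\rceil,\qquad N_\xi\ge \frac{K_\xi}{\ep^2\ell_\xi}\quad(\xi<\lambda),\qquad N_\lambda\ge\max\{n/\ep,\ \ep^{-3}\}.
\]

The hiders share their wake-up times, which are functions of the play alone. To \emph{randomize with $N$ cells} in a round is to cut the round into $N$ intervals of equal length, and to have each hider $j$ play in each of them a fresh independent draw from $x^j$. A round $[s,s')$ is \emph{lost} if
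\[
\int_s^{s'}h(u(t))\,dt>(c+2\ep)(s'-s).
\]
The play is divided into phases $[s_\xi,s_{\xi+1})$, $\xi<\lambda$, followed by one final round. We put $s_0=0$, and $s_\xi=\sup_{\eta<\xi}s_\eta$ for limit ordinals $\xi\le\lambda$.
\begin{itemize}
\item Phase $\xi$ has $K_\xi$ rounds, in each of which the hiders randomize with $N_\xi$ cells. As long as no round of the phase has been lost, a round that starts at $s$ ends at $\min\{s+\ell_\xi,1\}$. After a lost round, the remaining rounds of the phase are empty.
\item In the final round $[s_\lambda,1)$ the hiders randomize with $N_\lambda$ cells.
\end{itemize}
Replacing each element of $\lambda$ by a nonempty finite block leaves the order type unchanged. We have therefore defined mixed $(\lambda+1)$-strategies, whose seeds list one draw for each cell of each round. Every phase has at most one lost round, and a phase with no lost round ends at time 1. The use of payoff tests on blocks of time is familiar from review strategies (Radner, 1985). Here a failed test is evidence that the opponent has spent a round.

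Fix a pure $\beta$-strategy of Bard, and let $u$ be the resulting random play. Fix the index of one of the hiders' rounds. Let $N$ be its number of cells, and let $D$ be the number of its cells whose interior contains a wake-up time of Bard. We claim that
\begin{equation}
\label{eq:round}
\prob(\text{the round is lost and } D\le\ep N)\le\frac{1}{\ep^2N}.
\end{equation}

To see this, let $C_m=[r_m,r_{m+1})$, $1\le m\le N$, be the cells, and let $a_m$ be the hiders' draws for $C_m$. Let $\calF_m$ be generated by the draws for all earlier cells, in this round or in earlier rounds. Let $E_m$ be the event that $r_m<r_{m+1}\le\theta^i(r_m,u)$.

Suppose that we change the draws for $C_m$ and for later cells. The new pure profile $\sigma'$ satisfies $\sigma'(u)=_{r_m}u$. By Proposition~\ref{pr:play}(a), the new play agrees with $u$ up to $r_m$, so the round keeps its endpoints. By \eqref{eq:delay}, the time $\theta^i(r_m,u)$ and Bard's control up to that time are also unchanged. Thus $C_m$, the event $E_m$, and, on this event, Bard's control on $C_m$, are $\calF_m$-measurable. Since $a_m$ has law $x$ and is independent of $\calF_m$, the variables
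\[
Y_m=\frac{{\bf 1}_{E_m}}{|C_m|}\int_{C_m}\bigl(h(u^i(t),a_m)-h(u^i(t),x)\bigr)\,dt,
\]
read as 0 off $E_m$, are martingale differences bounded by 1. If the round is nonempty, Bard's average payoff in it is at most $c+\frac DN+\frac1N\sum_mY_m$. On the event in \eqref{eq:round} we therefore have $\sum_mY_m>\ep N$, and the claim follows from Chebyshev's inequality.

By \eqref{eq:round}, the probability that phase $\xi$ has a lost round while $(s_\xi,s_{\xi+1})$ contains no wake-up time of Bard is at most $K_\xi/(\ep^2N_\xi)\le\ell_\xi$. The Borel--Cantelli lemma gives:
\begin{quote}
$(*)$ Almost surely, Bard wakes up in the interior of all but finitely many of the phases that have a lost round.
\end{quote}
If $s_\lambda<1$, every phase has a lost round. By Lemma~\ref{le:count}, and trivially when $\lambda=0$ or $s_\lambda=1$,
\begin{equation}
\label{eq:exhaust}
t^i_\lambda(u)\le s_\lambda\quad\text{almost surely.}
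\end{equation}
So in the final round $D\le n\le\ep N_\lambda$ almost surely, and by \eqref{eq:round} this round is lost with probability at most $\ep$. The other lost rounds have total length at most $\sum_\xi\ell_\xi\le\ep$. Hence Bard's payoff is at most $c+3\ep$ unless the final round is lost.

Two special cases will be used later. If $n=0$, then $t^i_\lambda=1$, and by \eqref{eq:exhaust} the final round is almost surely empty. If, moreover, Bard has only finitely many distinct wake-up times along $u$, then by $(*)$ only finitely many phases have a lost round, so a phase of finite index ends at time 1. We have proved the following.

\begin{proposition}
\label{pr:hide}
Let $\beta=\lambda+n$, $x$, $c$, and $\ep$ be as above. The hiders have mixed $(\lambda+1)$-strategies such that, against every pure $\beta$-strategy of Bard:
\begin{itemize}
\item[(a)] $\prob\bigl(\int_0^1h(u(t))\,dt\le c+3\ep\bigr)\ge1-\ep$. In particular, Bard's expected payoff is at most $c+4\ep$.
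\item[(b)] If $\beta$ is a limit ordinal, the probability in (a) is 1. In this case, almost surely on the event that Bard has finitely many distinct wake-up times, so do the hiders.
\end{itemize}
\end{proposition}

By Fubini's theorem, the same holds against mixed $\beta$-strategies.

\begin{corollary}
In Matching Pennies, for every $\ep>0$ Aqua has a mixed $(\omega+1)$-strategy against which every strategy with delay almost surely matches her on a set of measure at most $\frac12+\ep$.
\end{corollary}

\section{Repeated Games in Continuous Time}
\label{sec:repeated}

Let Aqua be player 1 and Bard player 2, and let $g:A^1\times A^2\to\dR$ be continuous. Without loss of generality $g$ takes values in $[0,1]$. Aqua maximizes, and Bard minimizes,
\[
\gamma(\mu^1,\mu^2)=\E\Bigl[\int_0^1g(u(t))\,dt\Bigr],
\]
where $u$ is the play induced by the mixed strategies $\mu^1$ and $\mu^2$. Put $v^-=\max_a\min_bg(a,b)$ and $v^+=\min_b\max_ag(a,b)$, and let $v^0$ be the value of $g$ in mixed actions. Define
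\[
\underline V(\alpha,\beta)=\sup_{\mu^1}\inf_{\mu^2}\gamma(\mu^1,\mu^2),\qquad
\overline V(\alpha,\beta)=\inf_{\mu^2}\sup_{\mu^1}\gamma(\mu^1,\mu^2),
\]
where $\mu^1$ ranges over mixed $\alpha$-strategies and $\mu^2$ over mixed $\beta$-strategies.

To compute these quantities we need two responses of Bard. The first rests on the idea of Rainer and Solan (2023) that a measurable function can be guessed from its recent past. We use continuity of translations where they use Lusin's theorem. Because Aqua may now accelerate when she is guessed, Bard has to accelerate too.

\begin{proposition}
\label{pr:guess}
Let $\lambda$ be a countable limit ordinal, $\mu$ a mixed $\lambda$-strategy of Aqua, and $\ep>0$. For some $\beta<\lambda$, Bard has a pure $\beta$-strategy $\tau$ with $\gamma(\mu,\tau)\le v^-+3\ep$.
\end{proposition}

\begin{proof}
Put $d(a,a')=\max_b|g(a,b)-g(a',b)|\le1$. Let $b^*(a)$ be a Borel selection of minimizers of $g(a,\cdot)$. Then
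\begin{equation}
\label{eq:reply}
g(a,b^*(a'))\le v^-+d(a,a').
\end{equation}
Extend every control $F$ of Aqua to negative times by one fixed action, and set
\[
e_\delta(F;s,s')=\int_s^{s'}d(F(t),F(t-\delta))\,dt.
\]
We have $e_\delta(F;0,1)\to0$ as $\delta\to0$. This is clear for step functions, and follows for all $F$ because step functions are dense.

Choose positive numbers $(\ell_\xi)_{\xi<\lambda}$ whose sum is at most $\ep$. Bard plays in phases $[s_\xi,s_{\xi+1})$, $\xi<\lambda$, with $s_0=0$ and suprema at limit ordinals. Phase $\xi$ has a lag $\delta_\xi\in(0,\ell_\xi]$, specified below, and $\lceil1/\delta_\xi\rceil$ rounds. A round that starts at $s$ ends at $\min\{s+\delta_\xi,1\}$ if $e_{\delta_\xi}(u^1;s_\xi,s)\le\ell_\xi$, and is empty otherwise. At time $t$ in this phase Bard plays $b^*(u^1(t-\delta_\xi))$, which he knows at the start of the round. By construction,
\begin{equation}
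\label{eq:error}
e_{\delta_\xi}(u^1;s_\xi,s_{\xi+1})\le2\ell_\xi,\qquad\text{and}\qquad
e_{\delta_\xi}(u^1;s_\xi,s_{\xi+1})>\ell_\xi\ \text{ if } s_{\xi+1}<1.
\end{equation}

For $\xi\le\lambda$, let $\tau_\xi$ be the strategy that follows the phases $\eta<\xi$ and then plays a fixed action in one last round. It involves only the lags $\delta_\eta$ with $\eta<\xi$. Let $F_\xi$ be Aqua's random control under $(\mu,\tau_\xi)$. By dominated convergence, we can choose the lags by transfinite recursion so that
\[
\E[e_{\delta_\xi}(F_\xi;0,1)]\le\ell_\xi^2\qquad(\xi<\lambda).
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely
\begin{equation}
\label{eq:BC}
e_{\delta_\xi}(F_\xi;0,1)\le\ell_\xi\quad\text{for all but finitely many }\xi<\lambda.
\end{equation}

Let $u$ be the play under $(\mu,\tau_\lambda)$, and evaluate the times $s_\xi$ along $u$. By Proposition~\ref{pr:play}(a), the play under $(\mu,\tau_\xi)$ with the same seed agrees with $u$ up to $s_\xi$. By \eqref{eq:delay}, $F_\xi$ agrees with $u^1$ up to $\theta^1(s_\xi,u)$.

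Take a seed for which \eqref{eq:BC} holds, and suppose that $s_\lambda<1$. If Aqua does not wake up in $(s_\xi,s_{\xi+1})$, then $F_\xi=_{s_{\xi+1}}u^1$, and \eqref{eq:error} gives $e_{\delta_\xi}(F_\xi;0,1)>\ell_\xi$. This happens for only finitely many $\xi$. Lemma~\ref{le:count} then gives $1=t^1_\lambda(u)\le s_\lambda$, a contradiction. Hence $s_\lambda=1$ almost surely.

Since $\lambda$ is countable, monotone convergence yields $\xi<\lambda$ with $\E[1-s_\xi]\le\ep$. By \eqref{eq:reply} and \eqref{eq:error},
\[
\gamma(\mu,\tau_\xi)\le v^-+2\sum_{\eta<\xi}\ell_\eta+\E[1-s_\xi]\le v^-+3\ep.
\]
Each phase has finitely many rounds, so the number of rounds of $\tau_\xi$ is less than $\xi+\omega\le\lambda$.
\end{proof}

The second response shows that no budget lets Aqua guarantee more than $v^0$, even against an opponent who never looks.

\begin{proposition}
\label{pr:blind}
For every countable $\alpha\ge1$, every mixed $\alpha$-strategy $\mu$ of Aqua, and every $\ep>0$, there is a control $w\in\calU^2$, that is, a pure $1$-strategy, with $\gamma(\mu,w)\le v^0+2\ep$.
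\end{proposition}

\begin{proof}
Choose a finite set $B\subseteq A^2$ such that every function $g(\cdot,b)$ is uniformly within $\ep$ of one with $b\in B$. Call $(t,w)$ \emph{good} if the play $u$ under $(\mu,w)$ satisfies
\[
\E\Bigl[\int_0^tg(u(s))\,ds\Bigr]\le(v^0+2\ep)t.
\]
By Proposition~\ref{pr:play}(a), this depends only on the restriction of $w$ to $[0,t]$. Order the good restrictions by extension. The pair $(0,w)$ is good. Every nonempty chain has an upper bound, obtained by pasting along a cofinal sequence. By Zorn's lemma there is a maximal good pair $(t,w)$, and it remains to show that $t=1$.

Suppose $t<1$. Let $F$ be a jointly measurable version of Aqua's random control under $(\mu,w)$. Choose $t'\in(t,1]$ with $\prob(\theta^1(t,u)<t')\le\ep$. For $s\in(t,t']$, let $w'(s)$ be the first minimizer in $B$ of $\E[g(F(s),b)]$. The minimum is at most $v^0+\ep$. Put $w'=w$ elsewhere. The play under $(\mu,w')$ agrees with $u$ up to $t$, so by \eqref{eq:delay} Aqua's control in it agrees with $F$ up to $\theta^1(t,u)$. Her expected payoff on $[t,t']$ is thus at most $(v^0+2\ep)(t'-t)$. Hence $(t',w')$ is good, contradicting maximality.
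\end{proof}

\begin{theorem}
\label{th:main}
In a two-player zero-sum game with compact metric action sets and a continuous payoff, for all countable ordinals $\alpha,\beta\ge1$,
\begin{align*}
\underline V(\alpha,\beta)&=\begin{cases}v^-&\text{if $\alpha\le\lambda\le\beta$ for some limit ordinal $\lambda$,}\\ v^0&\text{otherwise,}\end{cases}\\
\overline V(\alpha,\beta)&=\begin{cases}v^+&\text{if $\beta\le\lambda\le\alpha$ for some limit ordinal $\lambda$,}\\ v^0&\text{otherwise.}\end{cases}
\end{align*}
\end{theorem}

\begin{proof}
A constant action guarantees $v^-$ to Aqua. If $\alpha\le\lambda\le\beta$ for a limit ordinal $\lambda$, then all her strategies are $\lambda$-strategies, and the response of Proposition~\ref{pr:guess} is available to Bard. So $\underline V(\alpha,\beta)=v^-$.

Otherwise, write $\beta=\lambda+n$ as in Section~\ref{sec:hiding}. Then $\alpha\ge\lambda+1$. Apply Proposition~\ref{pr:hide} to $h=1-g$ and an optimal mixed action $x$ of Aqua, for which $c=1-v^0$. This gives $\underline V(\alpha,\beta)\ge v^0$, and Proposition~\ref{pr:blind} gives the reverse inequality. The second formula follows by exchanging the players.
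\end{proof}

\begin{corollary}
Suppose both players have the countable budget $\alpha$. If $\alpha$ is a successor ordinal, the game has the value $v^0$. If $\alpha$ is a limit ordinal, the game has a value if and only if $v^-=v^+$.
\end{corollary}

\begin{remark}
Accumulation does not help without adaptivity. Suppose that Aqua's wake-up times depend only on her seed. They form a closed countable set, so the expected proportion of the blocks $[\frac kK,\frac{k+1}K]$ that meet this set tends to 0 as $K\to\infty$. For the seeds for which a block misses the set, her continuation on that block is a $1$-strategy. Applying Proposition~\ref{pr:guess} block after block, conditionally on these seeds, Bard holds her to $v^-+\ep$ with finitely many rounds, whatever her budget.
\end{remark}

We now return to an arbitrary finite set of players. Player $i$ has a continuous payoff function $g^i:A\to[0,1]$ and maximizes $\E[\int_0^1g^i(u(t))\,dt]$. Let
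\[
m^i=\min_{x\in\prod_{j\ne i}\Delta(A^j)}\ \max_{a^i\in A^i}g^i(a^i,x)
\]
be her mixed minmax value in the one-shot game. Let $Y$ be the set of vectors $y$ in the convex hull of $\{(g^i(a))_{i\in I}:a\in A\}$ with $y^i\ge m^i$ for all $i$. This is the set that appears in the discrete-time folk theorem. With Proposition~\ref{pr:hide} as the punishment, the classical trigger construction becomes available.

\begin{corollary}
\label{co:folk}
Suppose that all players have the same budget $\alpha$, a countably infinite successor ordinal.
\begin{itemize}
\item[(a)] For every $\ep>0$ the game has a Nash $\ep$-equilibrium, and every $y\in Y$ is the payoff of one. If $y\in Y$ and $y^i>m^i$ for all $i$, then $y$ is the payoff of a Nash equilibrium.
\item[(b)] With two players, $Y$ is exactly the set of limits of $\ep$-equilibrium payoffs as $\ep\to0$.
\end{itemize}
\end{corollary}

\begin{proof}
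(a) The one-shot game has a mixed equilibrium (Glicksberg, 1952), and its payoff lies in $Y$, so $Y$ is nonempty. Fix $y\in Y$ and $\delta\in(0,1)$, write $\alpha=\lambda+n$ with $\lambda$ a limit ordinal and $1\le n<\omega$, and put $r_k=1-(1-\delta)^k$. Let $u_*$ be a play whose average payoff on each $[r_k,r_{k+1}]$ is $y$.

The players wake up at the times $r_k$ and follow $u_*$ as long as the past agrees with it. Suppose that a difference is first seen at $r_{k+1}$, and let $i$ be the first player, in a fixed order, whose control differs. On $[r_{k+1},1]$ player $i$ plays a fixed action. The others use Proposition~\ref{pr:hide} with $\beta=\alpha$, $h=g^i$, a profile $x$ that attains $m^i$, and $\delta$ in place of $\ep$. These are $\alpha$-strategies, because $\omega\le\alpha$ and $(k+1)+\lambda+1=\lambda+1\le\alpha$. Their payoff is $y$.

Under a pure deviation of player $i$, the play is deterministic until a difference is seen. If none is seen, her payoff is $y^i$. If one is first seen at $r_{k+1}$, then by Remark~\ref{re:cont} her expected gain is at most
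\[
(1-r_k)\bigl(\delta+(1-\delta)(m^i+4\delta)-y^i\bigr)\le(1-r_k)(m^i-y^i+5\delta).
\]
This is at most $5\delta$, and it is negative for small $\delta$ if $y^i>m^i$.

(b) Every expected payoff lies in the compact convex hull above. By Theorem~\ref{th:main} applied to $g^i$, player $i$ receives at least $m^i-\ep$ in every $\ep$-equilibrium.
\end{proof}

We do not claim that these equilibria are subgame perfect, or that (b) holds for more than two players.

\section{Differential Games without Isaacs' Condition}
\label{sec:diff}

Aqua and Bard now control a state in $\dR^d$ through
\[
\dot X_t=f(X_t,u^1(t),u^2(t)),\qquad X_0=x_0.
\]
The function $f$ is bounded, continuous, and Lipschitz in the state uniformly in the actions. Aqua maximizes and Bard minimizes $\E[G(X_1)]$, where $G$ is bounded and Lipschitz. Let $H^-(x,p)$ and $H^0(x,p)$ be the pure maxmin and the mixed value of the one-shot game $\langle p,f(x,\cdot,\cdot)\rangle$.

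We use one classical fact. For $H\in\{H^-,H^0\}$, the equation
\[
\partial_tW+H(x,D_xW)=0\ \text{ on }(0,1)\times\dR^d,\qquad W(1,\cdot)=G,
\]
has a unique bounded Lipschitz viscosity solution on $[0,1]\times\dR^d$, denoted by $W^-$ and $W^0$ respectively. This means that, for smooth $\phi$, the quantity $\partial_t\phi+H(x,D_x\phi)$ is nonnegative at interior local maxima of $W-\phi$ and nonpositive at interior local minima. See Evans and Souganidis (1984), Bardi and Capuzzo-Dolcetta (1997, Chapter VIII), and Buckdahn, Li, and Quincampoix (2013). The last paper identifies $W^0$ as the limit of the values along common grids.

The following lemma, a standard use of sup-convolutions, reduces the differential game to finitely many repeated games.

\begin{lemma}
\label{le:blocks}
Let $(H,W)$ be $(H^-,W^-)$ or $(H^0,W^0)$, let $\kappa\in\{1,-1\}$, and let $\ep>0$. There is an integer $K$ and, with $r_k=k/K$, there are vectors $y_k,p_k\in\dR^d$, $0\le k<K$, that are finitely valued Borel functions of $X_{r_k}$, such that $p_{K-1}=0$ and, along every play,
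\[
\kappa\bigl(G(X_1)-W(0,x_0)\bigr)\ge\kappa\sum_{k<K}J_k-\ep,
\]
where
\[
J_k=\int_{r_k}^{r_{k+1}}\bigl(\langle p_k,f(y_k,u(t))\rangle-H(y_k,p_k)\bigr)\,dt.
\]
\end{lemma}

\begin{proof}
Let $\kappa=1$. Let $L\ge1$ be a Lipschitz constant of $W$, and let $C$ denote constants that depend only on $f$ and $L$. For $0<\eta<1/(4L)$, set
\[
W_\eta(\zeta)=\max_{\zeta'\in[0,1]\times\dR^d}\Bigl\{W(\zeta')-\frac{|\zeta'-\zeta|^2}{2\eta}\Bigr\}.
\]
A maximizer $\zeta'$ satisfies $|\zeta'-\zeta|\le2L\eta$. We have $0\le W_\eta-W\le2L^2\eta$, and $W_\eta$ is $L$-Lipschitz in the state. Put $(q,p)=(\zeta'-\zeta)/\eta\in\dR\times\dR^d$, a vector of norm at most $2L$. Using the same $\zeta'$ at another point $\tilde\zeta$ gives
\begin{equation}
\label{eq:semi}
W_\eta(\tilde\zeta)\ge W_\eta(\zeta)+\langle(q,p),\tilde\zeta-\zeta\rangle-\frac{|\tilde\zeta-\zeta|^2}{2\eta}.
\end{equation}
If $\zeta=(t,y)$ with $2L\eta<t<1-2L\eta$, then $\zeta'$ is interior. The viscosity inequality at $\zeta'$, together with $|H(y,p)-H(y',p)|\le C|p||y-y'|$, gives
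\begin{equation}
\label{eq:visc}
q\ge-H(y,p)-C\eta.
\end{equation}

Take $K\ge1/\eta$. Fix a finite $K^{-2}$-net of a ball that contains all trajectories, and let $y_k$ be the first point of the net that is nearest to $X_{r_k}$. If $2L\eta<r_k<1-2L\eta$, let $p_k$ be the vector $p$ attached to a fixed maximizer for $\zeta=(r_k,y_k)$. Otherwise let $p_k=0$. In particular, $p_{K-1}=0$.

The vector $X_{r_{k+1}}-y_k$ is within $CK^{-2}$ of $\int_{r_k}^{r_{k+1}}f(y_k,u(t))\,dt$. For $k$ of the first kind, \eqref{eq:semi} and \eqref{eq:visc} thus yield
\[
W_\eta(r_{k+1},X_{r_{k+1}})-W_\eta(r_k,X_{r_k})\ge J_k-C\Bigl(\frac\eta K+\frac1{\eta K^2}\Bigr).
\]
For the other $k$ we have $J_k=0$. The corresponding blocks cover at most two intervals, each of length at most $C\eta$, across which $W_\eta(t,X_t)$ changes by at most $C\eta$. Summing,
\[
G(X_1)-W(0,x_0)\ge\sum_{k<K}J_k-C\Bigl(\eta+\frac1{\eta K}\Bigr).
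\]
Choose $\eta$ small and then $K$ large.

The only properties of $H$ that we used are $H(y,0)=0$ and the Lipschitz bound in $y$. For $\kappa=-1$, apply the argument to $-W$, which is a viscosity solution for the Hamiltonian $-H(x,-p)$, and change the signs of the $p_k$.
\end{proof}

\begin{theorem}
\label{th:diff}
In the differential game above, let Bard use mixed $\omega$-strategies, and let Aqua use mixed $\alpha$-strategies, with $\alpha$ countable. The maxmin value is $W^-(0,x_0)$ if $\alpha=\omega$, and $W^0(0,x_0)$ if $\alpha>\omega$.

Moreover, for every $\ep>0$ Aqua has a mixed $(\omega+1)$-strategy such that, against every $\omega$-strategy of Bard, almost surely she wakes up finitely many times and $G(X_1)\ge W^0(0,x_0)-2\ep$.
\end{theorem}

\begin{proof}
In each use of Lemma~\ref{le:blocks}, regard the block $[r_k,r_{k+1}]$ as a repeated game with payoff $g_k=\langle p_k,f(y_k,\cdot,\cdot)\rangle$. This function is one of finitely many, and it is determined by the play up to $r_k$. Its pure maxmin is $H^-(y_k,p_k)$ and its mixed value is $H^0(y_k,p_k)$. The earlier propositions apply to it after an affine normalization.

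We first prove the lower bounds, with $\kappa=1$. For $H=H^-$, Aqua plays a pure maxmin action of $g_k$ on block $k$. Then every $J_k\ge0$, so she guarantees $W^-(0,x_0)-\ep$ with $K$ rounds.

For $H=H^0$, she plays a fixed action on the last block, where $J_{K-1}=0$. On each block $k<K-1$ she uses, with a fresh seed, the strategy of Proposition~\ref{pr:hide} for $\beta=\omega$, for Bard's payoff $-g_k$, and for a mixed action that is optimal for her in $g_k$. Fix a pure $\omega$-strategy of Bard. Given the seeds of the earlier blocks, his continuation on block $k$ is a pure $\omega$-strategy. It has finitely many distinct wake-up times along every play, because his original wake-up times tend to $1>r_{k+1}$. By Proposition~\ref{pr:hide}(b), with a small enough tolerance, almost surely $J_k\ge-\ep/K$ and Aqua has finitely many distinct wake-up times in the block. Hence $G(X_1)\ge W^0(0,x_0)-2\ep$ almost surely.

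This concatenated strategy has a countable budget, which may exceed $\omega+1$. To shorten it, define new wake-up times by
\[
t'_0=0,\qquad t'_{m+1}=\theta^1(t'_m,u),\qquad t'_\omega=\sup_{m<\omega}t'_m,\qquad t'_{\omega+1}=1.
\]
Aqua follows the concatenated strategy until $t'_\omega$ and plays a fixed action afterwards. By \eqref{eq:delay} this is a mixed $(\omega+1)$-strategy. Along the play considered above, almost surely $t'_m=1$ for some finite $m$. By Proposition~\ref{pr:play}(b), the new strategy almost surely induces the same play. This proves the last assertion of the theorem, and the lower bound for $\alpha>\omega$.

For the upper bounds take $\kappa=-1$, with $H=H^-$ if $\alpha=\omega$ and $H=H^0$ if $\alpha>\omega$. Fix a mixed $\alpha$-strategy of Aqua. We define a pure response block after block. Once it is defined up to $r_k$, the play up to $r_k$ and the pair $(y_k,p_k)$ are Borel functions of Aqua's seed. Conditionally on any value of $(y_k,p_k)$ that has positive probability, her continuation on block $k$ is a mixed $\alpha$-strategy. When Bard sees this value, he answers that continuation by Proposition~\ref{pr:guess} if $\alpha=\omega$, and by Proposition~\ref{pr:blind} if $\alpha>\omega$. After the other values he plays a fixed action. With small enough tolerances, $\E[J_k]\le\ep/K$. The resulting strategy has finitely many rounds, and Lemma~\ref{le:blocks} gives $\E[G(X_1)]\le W(0,x_0)+2\ep$.
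\end{proof}

\begin{remark}
The case $\alpha=\omega$ supplies a response of the kind that Rainer and Solan (2023) hoped to find for differential games. Theorem~\ref{th:diff} does not assert that a differential game has a value when both players have $\omega+1$ rounds. The final round would then be played without feedback on the state, whereas a repeated game has no state to follow.
\end{remark}

\section*{References}

\begin{list}{}{\leftmargin 1.5em\itemindent -1.5em\itemsep 0pt}
\item Al\'os-Ferrer, C. and Kern, J. (2015). Repeated games in continuous time as extensive form games. \emph{Journal of Mathematical Economics}, 61.
\item Bardi, M. and Capuzzo-Dolcetta, I. (1997). \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}. Birkh\"auser.
\item Bergin, J. and MacLeod, W.B. (1993). Continuous time repeated games. \emph{International Economic Review}, 34.
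\item Buckdahn, R., Li, J., and Quincampoix, M. (2013). Value function of differential games without Isaacs conditions. An approach with nonanticipative mixed strategies. \emph{International Journal of Game Theory}, 42.
\item Evans, L.C. and Souganidis, P.E. (1984). Differential games and representation formulas for solutions of Hamilton--Jacobi--Isaacs equations. \emph{Indiana University Mathematics Journal}, 33.
\item Glicksberg, I.L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society}, 3.
\item Kechris, A.S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
\item Krasovskii, N.N. and Subbotin, A.I. (1988). \emph{Game-Theoretical Control Problems}. Springer.
\item Radner, R. (1985). Repeated principal-agent games with discounting. \emph{Econometrica}, 53.
\item Rainer, C. and Solan, E. (2023). Guessing a random function and repeated games in continuous time. arXiv:2311.15048.
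\item Rapsch, E.E. (2025). \emph{On the Foundations of Dynamic Games and Probability: Decision Making in Stochastic Extensive Form}. Dissertation, TU Berlin. arXiv:2508.04752.
\item Simon, L.K. and Stinchcombe, M.B. (1989). Extensive form games in continuous time: pure strategies. \emph{Econometrica}, 57.
\item S\^{\i}rbu, M. (2014). On martingale problems with continuous-time mixing and values of zero-sum games without the Isaacs condition. \emph{SIAM Journal on Control and Optimization}, 52.
\item Sorin, S. (2018). Limit value of dynamic zero-sum games with vanishing stage duration. \emph{Mathematics of Operations Research}, 43.
\item Stinchcombe, M.B. (1992). Maximal strategy sets for continuous-time game theory. \emph{Journal of Economic Theory}, 56.
\end{list}

\end{document}
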